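# Tight Bounds on Auxiliary Solutions for Reservation-Safe Chebyshev Sampling in Convex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much of the efficient set can be reached by Tchebycheff weights that are guaranteed to respect the reservation levels of a convex problem with $k$ objectives. The setting is one iteration of the MICA procedure of Luque, Ruiz and Steuer: the reference point is the aspiration vector, the reservation levels are not imposed as constraints, and the guarantee is deduced from $N$ auxiliary solutions. The loss of a set of auxiliary solutions is the factor by which the reachable gains over the reservation levels can fall short of the feasible ones. For $1\le N\le k$, we prove that the worst-case loss of the best $N$ solutions is $\Theta(\sqrt k+k\ln(2N)/N)$. When $N$ grows faster than $\sqrt k\ln^4k$ and more slowly than $k$, it is $(\frac12+o(1))\sqrt k$. No polynomial number of solutions improves on the order $\sqrt k$. The lower bounds hold for linear problems, while the matching upper bounds are existence results. The $k$ solutions used by MICA can have a loss arbitrarily close to $k-1$, and one additional convex program reduces the loss to at most $\sqrt k$.

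**Keywords:** multiobjective programming, interactive procedures, Tchebycheff method, reservation levels, approximate Pareto sets, lower bounds

## 1 Introduction

A decision maker (DM) who has to balance many objectives can often name, for each of them, a value that would be fully satisfactory and a value that is barely acceptable. These aspiration and reservation levels frame a part of the efficient set. An interactive procedure then has two duties. It should propose nothing that violates the reservation levels, and it should be able to propose something comparable to any solution that meets them.

The modified interactive Chebyshev algorithm (MICA) of Luque, Ruiz and Steuer (2010), which builds on Steuer and Choo (1983) and Wierzbicki (1980), fulfills the first duty economically. It solves one auxiliary program per objective and derives a family of weight vectors from the $k$ solutions. For convex problems, these weights respect the reservation levels even though the levels do not appear in the sampling program. Luque (2015) showed that this guarantee extends to non-convex problems with two objectives, but not with three or more.

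We are concerned with the second duty. For each objective, call the amount by which a solution exceeds the reservation level, counted up to the aspiration level, its *gain*. A family of weights loses at most a factor $\tau$ if every acceptable solution is matched by a reachable one that keeps a share $1/\tau$ of each gain. We shall see that MICA can lose a factor close to $k-1$, although a single well-chosen auxiliary solution never loses more than $k$. How far can this be improved by using other auxiliary solutions, or more of them?

We determine the answer, up to constant factors, for every polynomial number $N$ of auxiliary solutions. At first the best possible loss decreases like $k\ln(2N)/N$, and the logarithm cannot be removed. Once $N$ is of order $\sqrt k\ln k$, the loss has order $\sqrt k$, and it keeps this order for every polynomial budget. Over most of the range between $\sqrt k$ and $k$ we also find the asymptotic constant, which is $1/2$. The same bounds describe how well convex combinations of $N$ stored solutions can represent the nondominated set of a convex problem, so they are relevant to other procedures as well.

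Section 2 defines the model, and Section 3 discusses the earlier results on which we draw. The main theorems are stated in Section 4. Section 5 describes a modification of MICA, Section 6 gives an example, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Formulation and Basic Concepts

For $k\ge2$, consider the convex problem

$$\max\ f(x)=(f_1(x),\dots,f_k(x))\quad\text{subject to } x\in X, \tag{1}$$

where $X$ is compact and convex and the $f_i$ are continuous and concave. Its criterion set is $Z=f(X)$. Inequalities, minima and maxima of vectors are taken componentwise, $e^i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones.

The DM supplies a reservation vector $\varepsilon$ and an aspiration vector $q>\varepsilon$. We assume that $\varepsilon$ is *feasible*, meaning that $z\ge\varepsilon$ for some $z\in Z$. After a change of origin and units, $\varepsilon=0$ and $q=\mathbf 1$. The *sampling program* for a weight vector $\lambda>0$ is

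$$\min_{z\in Z}\ \max_{i}\ \lambda_i(1-z_i). \tag{2}$$

Thus the reference point is the aspiration vector, as in the proof of Theorem 1 of Luque et al. (2010). MICA has a second stage that selects a nondominated vector among the optimal solutions of (2). Our results hold for any such selection. We call $\lambda$ *safe* if every optimal solution of (2) is non-negative.

**Definition 1.** Let $A\subset Z$ be a finite set, whose members are called *anchors*. A weight vector is *certified* by $A$ if it is safe for every convex problem whose criterion set $Z'$ satisfies $A\subset Z'\subset Z$ and for which $0$ is a feasible reservation vector.

To see the reason for this definition, suppose that a procedure learns about the problem only through $N$ auxiliary programs. Each may have any objective and any additional constraints, may depend on earlier answers, and returns one optimal criterion vector or a report of infeasibility. Let $A$ consist of the vectors returned. All the answers remain correct for every $Z'$ between $A$ and $Z$. Hence a procedure whose weights are always safe can issue only weights certified by $A$. MICA is such a procedure. Its anchors $z^1,\dots,z^k$ solve

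$$\max\ \{z_r : z\in Z,\ z_i\ge0 \text{ for } i\ne r\}\qquad(r=1,\dots,k), \tag{3}$$

with ties broken by the sum of the objectives.

**Definition 2.** The *loss* of $A$ is the infimum of the numbers $\tau>1$ with the following property. For every $z\in Z$ with $z\ge0$, there is a weight vector certified by $A$ all of whose optimal solutions $\bar z$ in (2) satisfy $\bar z\ge\min(z,\mathbf 1)/\tau$. We put

$$\tau(k,N)=\sup_Z\ \inf_{A\subset Z,\ |A|\le N}\ (\text{loss of }A),$$

where the supremum is over convex problems with $k$ objectives for which $0$ is a feasible reservation vector.

The definition allows all certified weights to be tried, so lower bounds on the loss hold however much oversampling is done.

There is a related quantity in which the sampling program plays no part. A *corner* is a non-empty compact convex set $K\subset\mathbb R^k_+$ such that $0\le u\le v\in K$ implies $u\in K$. The gains available in (1) form the corner

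$$K(Z)=\{v\in[0,1]^k : v\le z\text{ for some }z\in Z\}.$$

For a non-empty finite $A\subset K$, call $w\ge0$ *admissible* if $w\cdot a\le1$ for all $a\in A$. Define

$$\Gamma(K,A)=\sup\{w\cdot v : v\in K,\ w\text{ admissible}\},\qquad \Gamma(k,N)=\sup_K\ \inf_{|A|\le N}\Gamma(K,A).$$

By linear programming duality, $\Gamma(K,A)\le\tau$ if and only if every $v\in K$ satisfies $v\le\tau y$ for some $y\in\operatorname{conv}A$. Equivalently, every non-negative weighted sum of the gains attains at least $1/\tau$ of its maximum at a member of $A$.

## 3 Overview of Related Results

It has long been observed that the individual optima need not span the nondominated set when there are more than two objectives; see Das and Dennis (1998). Multiplicative approximation of that set goes back to Papadimitriou and Yannakakis (2000). Diakonikolas and Yannakakis (2008) allowed convex combinations, and the regret-minimizing sets of Nanongkai et al. (2010) use the weighted-sum form of the same criterion. The size bounds in these works are designed for a fixed number of objectives. Compton et al. (2026) proved that $2^{O(k)}$ points of a compact convex subset of $\mathbb R^k_+$ dominate it within a constant factor, even without convex combinations.

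The closest earlier result known to us is that of Barvinok (2014). He showed that every compact set in $\mathbb R^k$ contains at most $4k$ points on which the maximum absolute value of any linear function is attained within a factor $3\sqrt k$. In our notation, $\Gamma(k,4k)\le3\sqrt k$. He also obtained smaller multiples of $\sqrt k$ with larger polynomial numbers of points, and noted a lower bound of order $\sqrt{k/\ln k}$ for the Euclidean ball. His point sets span the space, so the method does not reach budgets below $k$. The order $\sqrt k$ also appears, up to logarithms, in the work of Goemans et al. (2009) on approximating submodular functions. Our main contributions are the optimal order for all $N\le k$, the sharp constant, and the transfer of lower bounds from convex combinations to arbitrary certified weights.

Several tools are borrowed. We use the product-maximizing solution of Nash (1950), and Lemma 3 is a close relative of the price-of-fairness bound of Bertsimas, Farias and Trichakis (2011). Theorem 3 uses the polynomial set systems of Kautz and Singleton (1964). Lemma 5 uses Maurey's sampling argument (see Pisier, 1981). Finally, where Barvinok uses a minimum-volume ellipsoid, we use the corresponding theorem of Kiefer and Wolfowitz (1960): every compact set $C\subset\mathbb R^k$ with non-empty interior carries a finitely supported probability measure $\pi$ such that

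$$\max_{u\in C}\varphi(u)^2\le(k+1)\,\mathbb E_\pi[\varphi^2]\quad\text{for every affine function }\varphi. \tag{4}$$

## 4 Theoretical Results

We first connect the two notions of loss. In one direction, the argument is the one behind MICA's own guarantee.

**Lemma 1.** *Let $A\subset K(Z)$ be finite, and let the finite set $\hat A\subset Z$ contain, for each $a\in A$, a vector $\hat a\ge a$. Suppose that $0\le v\le y\in\operatorname{conv}A$ and $v<\mathbf 1$. Then the weights $\lambda_i=1/(1-v_i)$ are certified by $\hat A$, and all their optimal solutions satisfy $\bar z\ge v$. Consequently, the loss of $\hat A$ is at most $\max\{1,\Gamma(K(Z),A)\}$, and $\tau(k,N)\le\Gamma(k,N)$.*

The other direction is less immediate. A certified weight need not come from a convex combination of anchors, and the sampling program can return a vector much better than any such combination. The following construction controls both effects. Let $K\subset[0,1]^k$ be a polyhedral corner on which the last coordinate vanishes. For $0<\eta<1$, put

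$$b^r=\mathbf 1-(k/\eta)e^r\quad(r=1,\dots,k),\qquad Z_\eta(K)=\operatorname{conv}\big(K\cup\{b^1,\dots,b^k\}\big). \tag{5}$$

Taking $X=Z_\eta(K)$ and $f(x)=x$ gives a multiobjective linear program whose ideal vector is the aspiration vector $\mathbf 1$.

**Lemma 2.** *Let $K$ be as above and $Z=Z_\eta(K)$.*

*(a) Let $Y$ be a non-empty finite set of non-negative vectors of $Z$, and let $A$ be a finite subset of $\operatorname{conv}(Y\cup\{b^1,\dots,b^k\})$. For every weight vector certified by $A$, program (2) has a unique solution $\bar z$, and $\bar z\le y+2\eta\mathbf 1$ for some $y\in\operatorname{conv}Y$.*

*(b) Let $P,Q>0$. Suppose that for all $y^1,\dots,y^N\in K$ there are $v\in K$ and $w\in\{0,1\}^k$ with $w\cdot v\ge P$ and $w\cdot y^j\le Q$ for every $j$. Then $\tau(k,N)\ge P/Q$.*

We can now state the main results.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $1\le N\le k$,*

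$$c\left(\sqrt k+\frac{k\ln(2N)}N\right)\le\tau(k,N)\le\Gamma(k,N)\le C\left(\sqrt k+\frac{k\ln(2N)}N\right).$$

A simplex gives only a lower bound of order $k/N$. To obtain the logarithm, we divide the objectives into a logarithmic number of groups, in which a solution spreads its gains over $1,2,4,\dots$ objectives respectively. The groups are linked so that a solution gains in all of them at once, whereas an anchor has to divide its capacity to cover objectives among them.

**Theorem 2.** *Let $k\to\infty$, and let $N=N(k)$ satisfy $N/(\sqrt k\ln^4k)\to\infty$ and $N/k\to0$. Then both $\tau(k,N)$ and $\Gamma(k,N)$ equal $(\frac12+o(1))\sqrt k$.*

**Theorem 3.** *If $p$ is a prime with $p^2<k$ and $m$ is an integer with $1\le m<p$, then for every $N\ge1$,*

$$\tau(k,N)\ge\frac{p}{m+Np^{-m}}.$$

*In particular, for fixed $m$ and $N=o(k^{m/2})$, we have $\tau(k,N)\ge(1/m-o(1))\sqrt k$.*

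At MICA's own budget $N=k$, the optimal loss therefore lies between $(\frac13-o(1))\sqrt k$ and $(\frac12+o(1))\sqrt k$.

The upper bounds of Theorems 1 and 2 assert that good anchors exist. We do not claim that they can be computed with $N$ convex programs. However, $k+1$ convex programs suffice for the optimal order. With $z^1,\dots,z^k$ from (3), let $I=\{i:z^i_i>0\}$, and let $z^0$ be the criterion vector of a solution of

$$\max\ \sum_{i\in I}\ln\min\{f_i(x),1\}\quad\text{subject to } f(x)\ge0,\ x\in X. \tag{6}$$

**Theorem 4.** *For every convex problem with a feasible reservation vector, the loss of $\{z^0,z^1,\dots,z^k\}$ is at most $\sqrt k$.*

Both lemmas and all four theorems are proved in the Appendix.

## 5 Modified Algorithm

Theorem 4 suggests the following way to generate the weights of an iteration. Fix a small $\delta\in(0,1)$.

**Step 1. Auxiliary programs.** Normalize the current reservation and aspiration vectors to $0$ and $\mathbf 1$. Solve (3) to check feasibility and obtain $z^1,\dots,z^k$.

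**Step 2. Additional program.** Solve (6) to obtain $z^0$.

**Step 3. Weight vectors.** Generate dispersed vectors $(\omega_0,\dots,\omega_k)\ge0$ with sum one. For each of them, put

$$v=(1-\delta)\sum_{r=0}^k\omega_r\min(z^r,\mathbf 1),\qquad \lambda_i=\frac1{1-v_i}.$$

**Step 4. Sampling.** Solve (2), with its second stage, for each $\lambda$. Filter the results and present them to the DM.

By Lemma 1, no reservation level is violated. By the proof of Theorem 4, for each $z\in Z$ with $z\ge0$, some choice of $\omega$ returns a vector that is at least $(1-\delta)\min(z,\mathbf 1)/\sqrt k$. This describes what can be reached. It does not say that a small sample will contain such an $\omega$.

## 6 Illustrative Example

Let $k\ge3$, and let $K$ be the smallest corner containing $e^1,\dots,e^{k-1}$ and

$$v^*=(1-\eta,\dots,1-\eta,0).$$

Take $Z=Z_\eta(K)$. The feasible vector $v^*$ meets all reservation levels and almost meets $k-1$ aspiration levels.

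We compute MICA's anchors. Every non-negative $z\in Z$ can be written as

$$z=(1-s)y+s\mathbf 1-(k/\eta)\mu,\qquad y\in K,\quad\mu\ge0,\quad s=\textstyle\sum_i\mu_i\le1.$$

Summing the coordinates gives $s\le\eta$.

For $r<k$, the optimal value of (3) is $1$, and $z_r=1$ forces $y=e^r$ and $\mu_r=0$. Summing the other coordinates then gives $(k/\eta)s\le(k-1)s$. Hence $s=0$ and $z^r=e^r$.

For $r=k$, the optimal value lies in $[0,\eta]$. If an optimal solution had a positive coordinate $i<k$, a small step towards $b^i$ would preserve the constraints and increase the last coordinate. Thus $z^k$ is a multiple of $e^k$.

Now apply Lemma 2(a) with $Y=A=\{z^1,\dots,z^k\}$. Every weight vector certified by these anchors, including every MICA weight, returns a vector with

$$\frac1{k-1}\sum_{i<k}\bar z_i\le\frac1{k-1}+2\eta.$$

Comparison with $v^*$ gives a lower bound on the loss that tends to $k-1$ as $\eta\to0$.

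The additional anchor $z^0$ is unique by strict concavity of the logarithm, so its first $k-1$ coordinates are equal by symmetry. Inequality (8) in the Appendix, applied to $v^*$, shows that they are at least $(1-\eta)(k-1)/k$. Table 1 compares the results.

| $k$ | MICA's anchors (at most) | Guaranteed by Theorem 4 (at least) | With $z^0$ in this example (at least) |
|---|---|---|---|
| 5 | 0.252 | 0.446 | 0.799 |
| 11 | 0.102 | 0.301 | 0.908 |
| 101 | 0.012 | 0.099 | 0.989 |

Table 1: Best value of $\min_{i<k}\bar z_i$ reachable with certified weights, for $\eta=0.001$. The value at $v^*$ is $0.999$.

## 7 Conclusions

We have determined how much can be reached when the safety of Tchebycheff weights has to be deduced from auxiliary solutions. In the worst case, MICA's $k$ anchors are hardly better than one well-chosen anchor. A single additional convex program brings the loss down to $\sqrt k$, and no polynomial number of programs improves this order. A number of well-chosen anchors of order $\sqrt k\ln k$ is necessary and sufficient to attain it.

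These are worst-case results for fixed reservation and aspiration vectors. They do not limit a DM who changes those vectors between iterations. Moreover, all weights become safe if the reservation levels are added as constraints or used as the reference point. The bounds on $\Gamma$ are unaffected by such changes, since they concern any representation by convex combinations of stored solutions.

We leave open the asymptotic constant for $N\ge k$, the optimal order for superpolynomial budgets, and the efficient computation of the anchors in Theorems 1 and 2.

## Appendix

### A.1 Weights and convex combinations

**Proof of Lemma 1.** Let $Z'\supset\hat A$ be the criterion set of a convex problem. By concavity, some $z'\in Z'$ satisfies $z'\ge y\ge v$. The optimal value of (2) over $Z'$ is therefore at most $1$, so every optimal solution satisfies $\bar z\ge v\ge0$.

If $\tau>\max\{1,\Gamma(K(Z),A)\}$, this applies to $v=\min(z,\mathbf 1)/\tau$ for every non-negative $z\in Z$. This proves the bound on the loss. Finally, $\Gamma(k,N)\ge1$, as the unit cube shows, and hence $\tau(k,N)\le\Gamma(k,N)$. □

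**Proof of Lemma 2.** All vectors of $Z$ are at most $\mathbf 1$. Suppose that $z=(1-s)y+\sum_r\mu_rb^r$ is a convex combination with $y\in[0,1]^k$ and $z\ge0$. Summing its coordinates gives $0\le k-(k/\eta)s$. Therefore

$$s\le\eta\qquad\text{and}\qquad z\le y+\eta\mathbf 1. \tag{7}$$

In particular, $z_k\le\eta$ for every non-negative $z\in Z$, and $\mathbf 1\notin Z$.

(a) Let $Z'=\operatorname{conv}(Y\cup\{b^1,\dots,b^k\})$. Put $d_i=1/\lambda_i$, with $\lambda$ scaled so that $\max_id_i=1$.

Consider an optimal solution $z$ of (2) over either $Z$ or $Z'$. Its value $t$ is positive. If $\lambda_r(1-z_r)<t$ for some $r$, move a small distance towards $b^r$. The $r$th term stays below $t$, and every other term is multiplied by a factor less than one. This contradicts optimality. The solutions over $Z$ and $Z'$ are thus unique and have the forms

$$\bar z=\mathbf 1-td,\qquad z'=\mathbf 1-t'd,\qquad 0<t\le t'.$$

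Since $\lambda$ is certified and $Z'$ is allowed in Definition 1, we have $z'\ge0$. Hence $t'\le1$ and $\bar z\ge0$. It follows that $1-t\le\bar z_k\le\eta$, so $\bar z-z'=(t'-t)d\le\eta\mathbf 1$. Applying (7) to $z'$ completes the proof of (a).

(b) Let $A$ consist of $N$ points of $Z$, with repetitions allowed. Write the $j$th as a convex combination of some $y^j\in K$ and the $b^r$. Take $Y=\{y^1,\dots,y^N\}$ and the corresponding $v$ and $w$. If the loss of $A$ is less than $\tau$, then some certified weight vector returns $\bar z\ge v/\tau$. By (a),

$$P/\tau\le w\cdot\bar z\le Q+2\eta k.$$

Hence $\tau(k,N)\ge P/(Q+2\eta k)$, and we let $\eta\to0$. □

### A.2 Lower bounds

**Proof of Theorem 3.** Identify the first $p^2$ coordinates with $\mathbb F_p^2$. For each of the $p^{m+1}$ polynomials $F$ of degree at most $m$ over $\mathbb F_p$, let $x^F$ be the indicator vector of its graph. Then $x^F\cdot x^F=p$, and $x^F\cdot x^G\le m$ for $F\ne G$. Let $K$ be the smallest corner containing these vectors.

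Given $y^1,\dots,y^N\in K$, choose convex combinations with $y^j\le\sum_F\alpha_{jF}x^F$. Some $F$ satisfies $\sum_j\alpha_{jF}\le Np^{-m-1}$. For $v=w=x^F$, we get $w\cdot v=p$ and $w\cdot y^j\le m+Np^{-m}$ for every $j$. Lemma 2(b) gives the bound. For the last assertion, the prime number theorem lets us take $p=(1-o(1))\sqrt k$. □

**Proof of the lower bound in Theorem 1.** It suffices to bound $\tau(k,N)$ below by a constant multiple of each of the two terms.

For $k\ge10$, Bertrand's postulate gives a prime $p\ge3$ with $(k-1)/4\le p^2<k$. Theorem 3 with $m=2$ and $N\le k$ yields $\tau(k,N)\ge p/7$. For smaller $k$, use $\tau(k,N)\ge1$. This accounts for the term $\sqrt k$.

Next, take $K=\operatorname{conv}\{0,e^1,\dots,e^{k-1}\}$. For any $y^1,\dots,y^N\in K$, some $i<k$ has $\sum_jy^j_i\le N/(k-1)$. Lemma 2(b) with $v=w=e^i$ gives $\tau(k,N)\ge(k-1)/N$. This accounts for the second term when $N<2^{10}$.

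From now on, let $2^{10}\le N\le k$, and put

$$L=\Big\lfloor\frac{\log_2N}{10}\Big\rfloor,\qquad\sigma=2^L,\qquad n=\Big\lfloor\frac{k-1}L\Big\rfloor,\qquad d=nL,$$

$$M=\sigma L^2n,\qquad\kappa=\frac{224N}d,\qquad h=\frac{\sigma L}\kappa=\frac{M}{224N}.$$

Then $k/2\le d<k$, $L\le\sigma$, $\sigma^{10}\le N$, and $h\le n$.

*The construction.* Divide the first $d$ coordinates into $L$ levels of size $n$. We construct $M$ vectors $x^g$, called generators. Each generator has $2^{l-1}$ numbered *slots* in level $l$, and thus fewer than $\sigma$ slots in total.

Divide the generators into $\sigma L^2$ batches of size $n$. For each batch and each slot position, place the $n$ corresponding slots on the $n$ coordinates of their level by a uniformly random bijection. All these bijections are independent. For $i$ in level $l$, define

$$x^g_i=2^{1-l}\times(\text{number of slots of }g\text{ placed on }i).$$

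The remaining coordinates are zero. Each generator sums to $1$ on every level. For every $i\le d$, the average of $x^g_i$ over all generators is $1/n$.

We claim that the following holds with positive probability.

> (E) For every integer $1\le t\le h$, any $t$ generators together have fewer than $3t$ slots in any set of $t$ coordinates.

A random bijection sends $r$ specified slots into a specified set of at most $t$ coordinates with probability at most $(t/n)^r$. By independence and the union bound, (E) fails for a given $t$ with probability at most

$$\binom dt\binom Mt\binom{\sigma t}{3t}\Big(\frac tn\Big)^{3t}\le\Big(e^2\sigma^4L^3\,\frac tn\Big)^t\le\Big(\frac{e^2\sigma^5L^5}{224N}\Big)^t\le30^{-t}.$$

These probabilities sum to less than one. Fix generators satisfying (E), and let $K$ be the smallest corner containing them.

For a set $H$ of at most $h$ coordinates, let $G(H)$ consist of the generators with at least three slots in $H$. Applying (E) with $t=|H|$ shows that $|G(H)|\le|H|$. Extending $G(H)$ to a set of exactly $|H|$ generators and applying (E) again shows that the members of $G(H)$ have at most $3|H|$ slots in $H$ altogether. Both statements are trivial if $H$ is empty.

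*A convex combination has few large coordinates.* Let $y=\sum_g\alpha_gx^g$ be a convex combination, and let $H=\{i:y_i>\kappa\}$. The coordinates of $y$ sum to $L$, so $|H|\le L/\kappa\le h$. We improve this to $|H|\le56/\kappa$.

Write $y=y'+y''$, where $y'$ is the contribution of $G(H)$. Every coordinate in $H$ is of one of three kinds.

1. It has $y''_i\ge\kappa/2$. A generator outside $G(H)$ has at most two slots in $H$, so $\sum_{i\in H}y''_i\le2$. There are at most $4/\kappa$ such coordinates.

2. It carries at least six slots of members of $G(H)$. There are at most $|H|/2$ such coordinates.

3. It has $y'_i>\kappa/2$ and carries fewer than six slots of members of $G(H)$. One of these slots, belonging to a generator $g$ and a level $l$, then satisfies $\alpha_g2^{1-l}>\kappa/12$. For a fixed $g$, the number of slots satisfying this inequality is a sum of distinct powers of two, each below $12\alpha_g/\kappa$. It is therefore at most $24\alpha_g/\kappa$. Summing over $g$, there are at most $24/\kappa$ such coordinates.

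Thus $|H|\le28/\kappa+|H|/2$, as required.

*A generator that all the anchors miss.* Let $y^1,\dots,y^N\in K$. By increasing them, we may assume that they are convex combinations of generators. Let $U$ be the set of coordinates on which at least one $y^j$ exceeds $\kappa$. Then $|U|\le56N/\kappa=d/4$. The average of $\sum_{i\in U}x^g_i$ over $g$ is $|U|/n\le L/4$. Hence this sum is at most $L/2$ for at least $M/2$ generators.

Let $H_j=\{i:y^j_i>\kappa/\sigma\}$. Then $|H_j|\le\sigma L/\kappa=h$, so the union of the sets $G(H_j)$ has at most $Nh=M/224$ members. We can therefore choose a generator $g$ outside this union with $\sum_{i\in U}x^g_i\le L/2$.

Let $w$ be the indicator vector of the coordinates outside $U$ on which $x^g$ is positive. Then $w\cdot x^g\ge L/2$. The support of $w$ has fewer than $\sigma$ coordinates. For each $j$, at most two of them lie in $H_j$, and $y^j$ is at most $\kappa$ on those. Consequently,

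$$w\cdot y^j\le2\kappa+\sigma\cdot\frac\kappa\sigma=3\kappa.$$

Lemma 2(b) now gives

$$\tau(k,N)\ge\frac L{6\kappa}=\frac{Ld}{1344N}.$$

Since $d\ge k/2$ and $L\ge(\log_2N)/20$, the proof is complete. □

### A.3 Upper bounds

In bounding $\Gamma$, we may assume that $K$ contains a strictly positive vector. Otherwise, replace each identically zero coordinate by a factor $[0,1]$ and project the resulting anchors back onto $K$. Note also that $\Gamma(K,A)$ is unchanged by a positive rescaling of the coordinates. Let $\nu$ maximize $\prod_iv_i$ over $K$.

**Lemma 3.** *Every $v\in K$ satisfies*

$$\sum_i v_i/\nu_i\le k. \tag{8}$$

*If, in addition, $w\ge0$, $w\cdot\nu\le1$, and $w_iv_i\le1$ for every $i$, then $w\cdot v\le\sqrt k$.*

**Proof.** The derivative of $\sum_i\ln u_i$ at $u=\nu$ in the direction $v-\nu$ is non-positive, which is (8). By the Cauchy–Schwarz inequality,

$$\sum_iw_iv_i\le\sum_i\sqrt{w_iv_i}\le\Big(\sum_iw_i\nu_i\Big)^{1/2}\Big(\sum_iv_i/\nu_i\Big)^{1/2}\le\sqrt k.\qquad\square$$

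**Proof of Theorem 4.** Let $A=\{\min(z^r,\mathbf 1):0\le r\le k\}$. The coordinates outside $I$ vanish on $K(Z)$ and can be ignored. On the others, $\min(z^0,\mathbf 1)$ maximizes the product. For $r\ge1$, the vector $\min(z^r,\mathbf 1)$ maximizes coordinate $r$ over $K(Z)$, so $w_rv_r\le1$ for every admissible $w$ and every $v\in K(Z)$. Lemma 3 gives $\Gamma(K(Z),A)\le\sqrt k$, and Lemma 1 applies. □

With fewer than $k$ anchors we cannot maximize every coordinate. The next lemma provides a substitute. We write $x_+=\max(x,0)$.

**Lemma 4.** *Let $n\in\{1,\dots,k\}$ and $\Delta=k/n$. Let $B$ be the least integer with $2^{B-1}>\Delta$, so that $2^B\le4\Delta$. There is a set $A_0\subset K$ of at most $2n-1$ points, with componentwise maximum $\theta>0$, that has the following property. For each $j\in\{1,\dots,B\}$, there is a point $a^j\in K$ such that*

$$\sum_{i:\,v_i\ge2^j\theta_i}w_iv_i\le7\Delta(B-j+1) \tag{9}$$

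*for all $v\in K$ and all $w$ admissible for $A_0\cup\{a^j\}$. For $j=1$, these $v$ and $w$ also satisfy*

$$w\cdot(v-\theta)_+\le8\Delta B. \tag{10}$$

**Proof.** Let $\Phi(m)>0$ be the maximum of $\prod_i\max_{r\le m}y^r_i$ over $y^1,\dots,y^m\in K$. Pairing $2n$ points and replacing each pair by its midpoint shows that $\Phi(2n)\le2^k\Phi(n)$. Thus $\Phi(m+1)\le2^\Delta\Phi(m)$ for some $m$ with $n\le m<2n$. Let $A_0$ attain $\Phi(m)$. Adding any $v\in K$ to $A_0$ gives

$$\sum_{i:\,v_i>\theta_i}\log_2(v_i/\theta_i)\le\Delta. \tag{11}$$

For $1\le l\le B$, put $m_l=\lfloor\Delta/2^{l-1}\rfloor+1$. Call a set $S$ of $m_l$ coordinates an *$l$-set* if $K$ contains the vector equal to $2^l\theta$ on $S$ and to zero elsewhere. There cannot be $2^{l-1}$ pairwise disjoint $l$-sets. If there were, the average of their vectors would equal $2\theta$ on $2^{l-1}m_l>\Delta$ coordinates, contrary to (11).

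Let $E_l$ be the union of a maximal family of disjoint $l$-sets. Then

$$|E_l|\le2^{l-1}m_l\le\Delta+2^{l-1}\le3\Delta.$$

By maximality, and because $K$ is a corner, every $v\in K$ has at most $m_l-1\le\Delta/2^{l-1}$ coordinates outside $E_l$ with $v_i\ge2^l\theta_i$. For $l=B$ it has none.

Put $E=E_j\cup\dots\cup E_B$. For each $i\in E$, take a point of $K$ that maximizes coordinate $i$, and let $a^j$ be the average of these points. If $E$ is empty, let $a^j=0$. For admissible $w$,

$$\sum_{i\in E}w_iv_i\le|E|\,w\cdot a^j\le3\Delta(B-j+1).$$

Admissibility also gives $w_i\theta_i\le1$ for every $i$. Hence, for each $l$ with $j\le l<B$, the coordinates outside $E$ with $2^l\theta_i\le v_i<2^{l+1}\theta_i$ contribute at most $2^{l+1}\Delta/2^{l-1}=4\Delta$. This proves (9).

Finally, if $\theta_i<v_i<2\theta_i$, then $w_i(v_i-\theta_i)\le v_i/\theta_i-1\le\log_2(v_i/\theta_i)$. By (11), these coordinates contribute at most $\Delta$ to the left side of (10). Together with (9) for $j=1$, this proves (10). □

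**Proof of the upper bound in Theorem 1.** By (8), $v\le k\nu$ for all $v\in K$. So $\Gamma(k,1)\le k$, which settles $N\le2$.

For $N\ge3$, apply Lemma 4 with $n=\lfloor(N-1)/2\rfloor\ge N/4$, and put $J=\lceil\log_2n\rceil$.

If $B\le J$, use the anchors $A_0\cup\{a^1,\nu\}$. Write $v=\min(v,\theta)+(v-\theta)_+$. Lemma 3 and (10) give $w\cdot v\le\sqrt k+8\Delta J$ for every admissible $w$.

If $B>J$, use $A_0\cup\{a^j\}$ with $j=B-J$. By (9), the coordinates with $v_i\ge2^j\theta_i$ contribute at most $7\Delta(J+1)$. Since $w\cdot\theta\le|A_0|\le2n$ and $2^j\le4\Delta/n$, the others contribute at most $8\Delta$.

Both cases use at most $N$ anchors. Therefore $\Gamma(k,N)\le\sqrt k+8\Delta(J+2)$, which has the required order. □

### A.4 The sharp constant

We use the following standard Chernoff bounds. If $S$ is a sum of independent variables with values in $[0,1]$, and $0<\xi\le1$, then

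$$\Pr[S\ge(1+\xi)\mu]\le e^{-\xi^2\mu/3}\ \text{ if }\mathbb ES\le\mu,\qquad\Pr[S\le(1-\xi)\mu]\le e^{-\xi^2\mu/2}\ \text{ if }\mathbb ES\ge\mu.$$

**Lemma 5.** *Let $\pi$ be a finitely supported probability measure on $[0,1]^k$. Let $0<\gamma\le1/2$, $1\le R\le s$, $T\in\{1,\dots,k^2\}$, and $m=\lceil12s\ln k/(\gamma^2R)\rceil$. There are points $u^1,\dots,u^T$ in the support of $\pi$ with the following property. If $w\ge0$, $\sum_iw_i\le s$, and $w\cdot u^t\le R$ for every $t$, then*

$$\pi\{u:w\cdot u\ge(1+2\gamma)R\}\le\frac{m\ln(k+1)+1}T+\frac2{k^2}.$$

**Proof.** Put $e^0=0$ and $\zeta=(m\ln(k+1)+1)/T$. Let $W$ consist of the vectors

$$\tilde w=\frac sm\,(e^{i_1}+\dots+e^{i_m}),\qquad i_1,\dots,i_m\in\{0,\dots,k\}.$$

There are at most $(k+1)^m$ of them. For $\tilde w\in W$, let $D(\tilde w)=\{u:\tilde w\cdot u\ge(1+\gamma)R\}$.

A sample of $T$ independent points from $\pi$ misses a given set of measure greater than $\zeta$ with probability at most $e^{-\zeta T}<(k+1)^{-m}$. We can therefore fix $u^1,\dots,u^T$ that meet every $D(\tilde w)$ of measure greater than $\zeta$.

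Now let $w$ be as in the statement. Draw $i_1,\dots,i_m$ independently, taking $i\ge1$ with probability $w_i/s$ and $0$ with the remaining probability. For fixed $u\in[0,1]^k$, the quantity $(m/s)\,\tilde w\cdot u$ is a sum of independent $[0,1]$-valued variables, and its mean is $(m/s)\,w\cdot u$. Since $mR/s\ge12\ln k/\gamma^2$, the Chernoff bounds give

$$\Pr[u\in D(\tilde w)]\le k^{-4}\ \text{ if }w\cdot u\le R,\qquad\Pr[u\notin D(\tilde w)]\le k^{-2}\ \text{ if }w\cdot u\ge(1+2\gamma)R.$$

By the first bound, $D(\tilde w)$ contains a sample point with probability at most $Tk^{-4}\le1/4$. By the second bound and Markov's inequality, the set $\{u:w\cdot u\ge(1+2\gamma)R\}\setminus D(\tilde w)$ has measure greater than $2/k^2$ with probability at most $1/2$. Choose $\tilde w$ for which neither event occurs. Then $\pi(D(\tilde w))\le\zeta$, and the result follows. □

**Proof of Theorem 2.** The lower bound is Theorem 3 with $m=2$. For the upper bound, let $k$ be large and put

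$$\gamma=\big(\sqrt k\ln^4k/N\big)^{1/4},\qquad s=\sqrt k/\gamma.$$

Then $\gamma\to0$ and $\gamma\ge k^{-1/8}$. All implied constants below are absolute.

*The anchors.* Apply Lemma 4 with $n=\lfloor N/4\rfloor$, and include $A_0$, $a^1$ and $\nu$ among the anchors. Rescale the coordinates so that $\theta=\mathbf 1$. Let $K'=K\cap[0,1]^k$, which has non-empty interior, and let $\pi$ be a measure on $K'$ satisfying (4).

Let $\mathcal R$ be the set of powers of two in $[1,\sqrt k]$, so that $|\mathcal R|\le\log_2k$. Put $n'=\lfloor N/(4\log_2k)\rfloor$. For each $R\in\mathcal R$, apply Lemma 5 with $T=n'R\le k^2$. Divide the resulting points into $n'$ groups of size $R$, and add the average of each group as an anchor. The total number of anchors is at most $N/2+1+N/4\le N$.

*Reduction to a sparse weight.* Let $w$ be admissible for these anchors, so that $w\le\mathbf 1$. Let $v\in K$ and $v'=\min(v,\mathbf 1)\in K'$. By (10),

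$$w\cdot(v-v')=O(k\ln k/N)=O(\gamma\sqrt k).$$

Let $S=\{i:v'_i\ge\gamma\sqrt k\,\nu_i\}$. By (8), $|S|\le s$. Let $w'$ equal $w$ on $S$ and zero elsewhere. Then $w'$ is admissible and $\sum_iw'_i\le s$. The coordinates outside $S$ contribute at most $\gamma\sqrt k\,w\cdot\nu\le\gamma\sqrt k$ to $w\cdot v'$. Hence

$$w\cdot v\le w'\cdot v'+O(\gamma\sqrt k). \tag{12}$$

*The second moment.* Let $V=w'\cdot u$, where $u$ has distribution $\pi$, and put $\beta=1+2\gamma$. By Lemma 3, $0\le V\le\sqrt k$.

Each point $u^t$ selected at scale $R$ is one of $R$ non-negative vectors whose average is an anchor. Thus $w'\cdot u^t\le R$, and Lemma 5 gives

$$\Pr[V\ge\beta R]=O\Big(\frac{\sqrt k\ln^3k}{\gamma^3NR^2}+\frac1{k^2}\Big)=O\Big(\frac\gamma{R^2\ln k}\Big)\qquad(R\in\mathcal R).$$

Every value of $V$ greater than $\beta$ lies in $[\beta R,2\beta R)$ for some $R\in\mathcal R$. Therefore

$$\mathbb E\big[V^2;\,V>\beta\big]\le\sum_{R\in\mathcal R}(2\beta R)^2\Pr[V\ge\beta R]=O(\gamma).$$

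Now $(V-\beta/2)^2$ is at most $\beta^2/4$ when $0\le V\le\beta$, and at most $V^2$ when $V>\beta$. It follows that

$$\mathbb E\big[(V-\beta/2)^2\big]\le\tfrac14+O(\gamma).$$

Applying (4) to $\varphi(u)=w'\cdot u-\beta/2$ yields

$$w'\cdot v'\le\frac\beta2+\sqrt{(k+1)\big(\tfrac14+O(\gamma)\big)}=\big(\tfrac12+O(\gamma)\big)\sqrt k.$$

Together with (12), this gives $\Gamma(k,N)\le(\frac12+O(\gamma))\sqrt k$. Since $\tau(k,N)\le\Gamma(k,N)$ by Lemma 1, the theorem follows. □
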